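# On the Overlap Needed to Register Locally Generic Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strongly the patches of a sensor network must overlap for their registration from exact data to be unique. Sanyal, Jaiswal and Chaudhury conjectured that quasi $(d+1)$-connectivity is enough in $\mathbb R^d$ when any $d+1$ nodes are affinely independent. A constant connectivity is known to suffice when all $N$ nodes are jointly generic. We show that genericity of a bounded number of nodes at a time cannot replace this assumption. Fix $d\ge2$ and suppose that any $s\ge d+1$ nodes have algebraically independent coordinates. For large $N/s$, we construct ambiguous configurations with quasi connectivity of order $(N/s)^\alpha$, where $\alpha=(d^2+d-2)/(3d^2+3d-2)$. The exponent is $1/4$ in the plane and $5/17$ in space. We prove that the construction is optimal up to a factor $O(\log^3N)$ when $s\ge\log^2N$. Under the original hypothesis of the conjecture, we show that quasi connectivity above $\sqrt{dN}$ gives uniqueness and exact semidefinite recovery, and that this is sharp. These bounds concern arbitrary patch systems. For $d\ge3$ and fixed $s$, no constant connectivity suffices even for maximal cliques of a radio-range graph.

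**Index Terms:** Sensor networks, registration, rigidity, quasi connectivity, genericity, extremal graphs.

## I. Introduction

A large sensor network can be localized in two stages. Small groups of nodes, called *patches*, are first localized from range measurements, each in its own coordinate system. The patches are then rotated, reflected and translated until they agree on their common nodes. The second stage is called *registration*. It can be relied on only if the overlaps determine a single arrangement, in which case the configuration of patches is called *rigid*.

Sanyal, Jaiswal and Chaudhury [1] measured overlap by *quasi connectivity*, the smallest number of node-disjoint routes between two patches. This can be computed by maximum flow. They proved that quasi $(d+1)$-connectivity is necessary for rigidity in $\mathbb R^d$, and their algorithm adds cliques in order to reach it. They conjectured that it is also sufficient if any $d+1$ nodes are affinely independent [1, Conjecture II.9]. This hypothesis is attractive because it involves only a few nodes at a time. We ask how far the conjecture can be repaired by raising the connectivity and strengthening the hypothesis, while keeping the hypothesis local.

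### A. Rigidity Conditions

Later work assumes *generic* locations, meaning that all $dN$ coordinates are algebraically independent over $\mathbb Q$. Under this assumption, Singh and Chaudhury [2] proved the conjecture for $d=2$ and disproved it for $d\ge3$. They also translated the question into one about global rigidity of graphs. Through this translation, a theorem of Villányi [3] shows that quasi connectivity $d(d+1)$ suffices in every dimension. A theorem of Jackson, Jordán and Villányi [4, Theorem 8.15] shows that $5$ suffices in $\mathbb R^3$.

These guarantees exclude algebraic relations involving arbitrarily many nodes, so they do not apply under a local hypothesis. Without genericity, rigidity follows from the lateration condition of [5], which is not a connectivity condition. Raz and Solymosi [6] showed that sufficiently dense planar frameworks with no three collinear points contain a rigid part. Garamvölgyi [7] studied ambiguous frameworks with distinct points on the line. We are not aware of earlier results on how the required quasi connectivity grows under a local hypothesis.

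### B. Contributions

We call a network *$s$-generic* if any $s$ of its nodes are generic. This rules out every algebraic coincidence among $s$ nodes. For example, a $6$-generic planar network has no three collinear nodes, no two equal distances, and no six nodes on a conic. Our contributions, for fixed $d\ge2$, are the following.

(i) For $s\ge d+1$ and large $N/s$, we construct $s$-generic configurations that are not rigid and have quasi connectivity of order $(N/s)^\alpha$. For $d\ge3$, we also obtain examples of arbitrarily high connectivity in the radio-range model of [1], without a bound on $N$.

(ii) We prove a converse for all patch systems. It matches the construction up to $O(\log^3N)$ when $s\ge\log^2N$, and up to $N^{o(1)}$ whenever $s\to\infty$.

(iii) Under the hypothesis stated in [1], we show that the threshold is $\sqrt{dN}$. In particular, the conjecture as stated also fails in the plane.

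The exponent $\alpha$ has a simple origin. A patch that meets two others fixes one distance between them, and a patch has $D=\binom{d+1}{2}$ degrees of freedom. Hence $n$ differently moved patches joined by $Dn$ such distances force an algebraic relation among the nodes. Counting the connecting patches, this pattern has $2D/(D+1)$ shared nodes per patch. The main work is to show that no sparser pattern forces a relation in our construction, and that high connectivity makes small patterns of this kind unavoidable.

### C. Organization

Section II states the results and treats general position. The construction is given in Section III and the converse in Section IV. We conclude in Section V. Two longer proofs are deferred to Section VI.

## II. The Rigidity Problem

Throughout, $d\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $d$. We set

$$D=\binom{d+1}{2},\qquad \rho=\frac{2D}{D+1},\qquad \beta=\frac{2D}{D-1},\qquad \gamma=\beta+1=\frac1\alpha .$$

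Note that $\rho\ge3/2$, $\beta\le3$ and $3<\gamma\le4$.

A *configuration* consists of locations $p_1,\dots,p_N\in\mathbb R^d$ and patches $\mathcal C_1,\dots,\mathcal C_M$ covering the nodes. We assume that $M\ge2$ and that each patch has at least $d+1$ nodes. Here $N$ counts both sensors and anchors. As observed in [1], uniqueness is unaffected if we take the patch coordinates to be the true coordinates.

**Definition II.1 (Rigidity).** A *solution* consists of points $q_v$ and isometries $g_i$ of $\mathbb R^d$ with $q_v=g_i(p_v)$ for all $v\in\mathcal C_i$. The configuration is *rigid* if $g_1=\dots=g_M$ in every solution, and *flexible* otherwise.

In [1], the anchors form one patch. Composing a solution with the inverse of that patch's isometry fixes the anchors, so they need no separate treatment.

**Definition II.2 (Quasi connectivity).** The correspondence graph joins each patch to its nodes. A configuration is *quasi $k$-connected* if any two patches are joined in this graph by at least $k$ paths, no two of which share a node.

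We use two consequences of the definition, the second by Menger's theorem.

- **(Q1)** If the patches of a quasi $k$-connected configuration are split into two non-empty families, the two unions share at least $k$ nodes. In particular, every patch has at least $k$ nodes.
- **(Q2)** Let the nodes be the edges of a $k$-edge-connected multigraph, with one patch for the edges at each vertex. Then the configuration is quasi $k$-connected.

**Definition II.3 (Local genericity).** A family of points is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A configuration is *$s$-generic* if any $s$ or fewer of its nodes are generic. It is in *general position* if any $d+1$ of its nodes are affinely independent.

For $s\ge d+1$, an $s$-generic configuration is in general position. Our main results are the next two theorems.

**Theorem II.4 (Lower bound).** *Let $k,s\ge d+1$ and $N\ge Csk^\gamma$. There is a flexible, $s$-generic, quasi $k$-connected configuration with $N$ nodes in $\mathbb R^d$.*

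**Theorem II.5 (Converse).** *Let $d+1\le s\le N$. If an $s$-generic, quasi $k$-connected configuration with $N$ nodes in $\mathbb R^d$ is flexible, then*

$$k\le C\,(N/s)^{\alpha}\,N^{C/\sqrt s}\,\log^3N .$$

The factor $N^{C/\sqrt s}$ is bounded when $s\ge\log^2N$. General position alone permits more connectivity, and here the answer is exact.

**Theorem II.6 (General position).** *A quasi $k$-connected configuration in general position is rigid if $k^2>dN$. In this case, with exact data, the ground truth is the only optimum of the semidefinite relaxation in [1]. Conversely, for every multiple $k\ge2d$ of $d$, there is a flexible quasi $k$-connected configuration in general position with $k^2=dN$.*

*Proof.* We allow the $g_i$ to be isometric embeddings of $\mathbb R^d$ in a Euclidean space of any dimension. This covers the relaxation. Indeed, a feasible Gram matrix has blocks $O_i^\top O_j$, where each $O_i$ has $d$ orthonormal columns, and its cost is the least-squares registration error with these linear parts. With exact data the optimal cost is zero, so every optimum gives a solution in this wider sense. If its embeddings coincide, the Gram matrix is the true one.

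Suppose that the $g_i$ do not all coincide, and let $P=\{v:q_v=g_1(p_v)\}$. A node $y\notin P$ shares a patch with at most $d$ nodes of $P$, by the usual trilateration argument [8]. Namely, write $q_y=g_1(z)+w$, with $w$ orthogonal to the image of $g_1$. Each such node $x\in P$ satisfies

$$\|z-p_x\|^2+\|w\|^2=\|p_y-p_x\|^2 .$$

This equation is affine in $p_x$. If it held at $d+1$ nodes, it would hold identically, giving $z=p_y$, $w=0$ and $y\in P$.

A patch with $g_i\ne g_1$ has at most $d$ nodes in $P$, and hence at least $k-d$ outside. By (Q1), at least $k$ nodes of $P$ lie in such patches. Counting the pairs $x\in P$, $y\notin P$ that share a patch gives $k(k-d)\le d(N-k)$. That is, $k^2\le dN$.

For the example, we thicken a Cartesian product framework on the line (cf. [7]). Let $k=dt$. For $1\le i,j\le t$, take $d$ nodes with first coordinate $ti+j$, and choose all other coordinates algebraically independent. No $d+1$ nodes have the same first coordinate, so the $dt^2$ nodes are in general position. Form one patch for each $i$ and one for each $j$. By (Q2), applied to $K_{t,t}$ with every edge repeated $d$ times, the configuration is quasi $k$-connected. Transform the first coordinate by $x\mapsto2ti-x$ on patch $i$ and by $x\mapsto x-2j$ on patch $j$. Both maps send $ti+j$ to $ti-j$, so this is a solution. ∎

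Taking $d=t=2$ gives a flexible planar configuration in general position that has eight nodes and is quasi $4$-connected.

## III. Construction

We choose the false solution before the node locations. Each patch receives a generic isometry, and a node shared by two patches is placed where their isometries agree. The overlap pattern comes from a standard random construction with deletions, as in [9, Section 2.1].

**Proposition III.1 (Sparse overlaps).** *For $k,s\ge3$, there is a simple $k$-edge-connected bipartite graph with at most $Csk^\gamma$ edges in which every subgraph with $n$ vertices, $2\le n\le s+1$, has fewer than $\rho(n-1)$ edges.*

*Proof.* Take two sides of size $\nu=\lceil C_1sk^\beta\rceil$, with $C_1$ large, and include each edge independently with probability $\pi=4k/\nu$. The condition is automatic for $n=2$. For $3\le n\le s+1$, put $m=\lceil\rho(n-1)\rceil$. Then $m\ge n$ and $n\pi\le1$. The expected number of subgraphs with $n$ vertices and $m$ edges is at most

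$$\Big(\frac{2\mathrm e\nu}{n}\Big)^n\Big(\frac{\mathrm en^2\pi}{4m}\Big)^m\le\frac{2\mathrm e\nu}{n}\Big[2\mathrm e(4k)^\rho\Big(\frac n\nu\Big)^{\rho-1}\Big]^{n-1}.$$

Since $\beta(\rho-1)=\rho$, the bracket is at most $1/4$ for large $C_1$. The sum over $n$ is then less than $\nu$. Delete an edge from each such subgraph. In some outcome at least $4k\nu-\nu$ edges remain, and we keep exactly $2k\nu$ of them.

Among the subgraphs with $n\ge2$ vertices and at least $k(n-1)$ edges, choose one with the smallest $n$. It is $k$-edge-connected, since one side of a cut with fewer than $k$ edges would be a smaller choice. ∎

Let $H$ be a simple bipartite graph with sides $A$ and $B$. For each vertex $u$, define

$$g_u(x)=O_ux+t_u,\qquad O_u=\pm(I-S_u)^{-1}(I+S_u),$$

where $S_u$ is skew-symmetric, and the sign is $+$ on $A$ and $-$ on $B$. Each vertex has $D$ parameters, and we take all parameters algebraically independent. For an edge $e=ab$ with $a\in A$, the matrix $O_a-O_b$ is invertible, because it equals $2I$ when $S_a=S_b=0$. Thus there are unique points $p_e,q_e$ with

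$$g_a(p_e)=g_b(p_e)=q_e. \tag{1}$$

The following is the key fact. It is proved in Section VI-A.

**Proposition III.2 (Generic nodes).** *Let $F$ be a set of edges of $H$. Suppose that every connected subgraph formed by edges of $F$, on $n\ge2$ vertices, has fewer than $\rho(n-1)$ edges. Then $(p_e)_{e\in F}$ is generic.*

*Proof of Theorem II.4.* Take $H$ from Proposition III.1. Its edges are the nodes, located by (1), and the edges at each vertex form a patch. This is quasi $k$-connected by (Q2), and flexible by (1). A connected graph with at most $s$ edges has at most $s+1$ vertices, so the configuration is $s$-generic by Proposition III.2. To reach exactly $N$ nodes, add new nodes to one patch, with coordinates algebraically independent over all earlier choices. ∎

If we measure the distances within patches, then the patches are precisely the maximal cliques of the measurement graph, because $H$ has no triangles. In [1], a distance is measured exactly when it is at most a radio range $r$. For $d\ge3$, this can be arranged by adding nodes.

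**Corollary III.3 (Radio-range networks).** *Let $d\ge3$ and $k,s\ge d+1$. For some $r>0$, there is a flexible, $s$-generic, quasi $k$-connected configuration whose patches are maximal cliques of the graph joining nodes at distance at most $r$.*

*Proof.* Start with $H$ and the points $p_e$ above. For $e=ab$, take a short segment centred at $p_e$, and assign one half to $a$ and the other to $b$. Join the outer ends of the halves assigned to $u$ by polygonal arcs, forming a connected set $T_u$. Since $d\ge3$, the arcs can otherwise avoid all segments and the arcs of other vertices.

Remove the open balls of radius $0.6r$ about the points $p_e$. For small $r$, the remaining sets $T_u'$ are connected and at least $1.2r$ apart. Moreover, each $p_e$ is more than $2r$ from the other points $p_f$ and from every $T_u$ not containing it.

Choose finitely many sites in $T'_u$, including its newly created endpoints, that are connected by steps of length at most $r/2$. Within $r/20$ of each site, place a cluster of $k$ nodes, generic over all earlier choices. Two clusters one step apart form a clique. So does $p_e$ together with either adjacent end cluster. Extend these cliques to maximal cliques, and use them as patches.

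A clique containing a cluster of $u$ consists of cluster nodes of $u$ and points $p_e$ with $e$ incident to $u$. Moving it by $g_u$ therefore gives a solution. Deleting fewer than $k$ nodes leaves every cluster non-empty and $H$ connected, so all patches remain connected in the correspondence graph. Menger's theorem gives quasi $k$-connectivity. ∎

As in [1], a solution is required to respect only the measured distances.

## IV. Converse

Consider a configuration as in Theorem II.5, and a solution whose isometries do not all coincide. Let $g_1,\dots,g_J$ be the distinct isometries that occur, and define the *classes*

$$P_a=\{v:q_v=g_a(p_v)\}\qquad(1\le a\le J).$$

Two classes share at most $d$ nodes, by general position. Each class contains a patch, so $J\le N^{d+1}$. By (Q1), each class has at least $k$ nodes that also lie in another class. A node may lie in many classes, and our first step is to extract an ordinary graph. The *density* of a graph is its number of edges divided by its number of vertices.

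**Proposition IV.1 (Graph of classes).** *There is a simple bipartite graph $G$ of density at least $ck/\log N$, whose sides $A,B$ consist of classes and whose edges are distinct nodes, such that*

*(a) each edge $ab$ is a node of $P_a\cap P_b$;*

*(b) if $ab$ and $a'b$ are distinct edges with $b\in B$, then the node $a'b$ is not in $P_a$.*

*Proof.* The multiplicities of the nodes lying in two or more classes sum to at least $Jk$. Hence, for some $j\ge1$, at least $Jk/(2^{j+1}\log_2J)$ nodes have multiplicity in $[2^j,2^{j+1})$. Independently, put each class in $A$ with probability $2^{-j}$, in $B$ with probability $2^{-j}$, and otherwise discard it.

Each of these nodes lies in two disjoint groups of $2^{j-1}$ classes. With probability at least $(1-\mathrm e^{-1/2})^2>1/9$, the first group meets $A$ and the second meets $B$. In that event, make the node an edge between one such pair of classes. The expected number of vertices is $2^{1-j}J$. Some outcome therefore gives a non-empty multigraph of density at least $k/(36\log_2J)$ that satisfies (a).

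For each $b\in B$, draw an arrow from each edge $ab$ to every other edge at $b$ that lies in $P_a$. Each edge sends at most $d-1$ arrows. By Turán's theorem, we can retain a fraction at least $1/(2d-1)$ of the edges at $b$ with no arrows between them. This gives (b) and removes parallel edges. ∎

For $S\subset A$, let $\deg_S(b)$ be the number of neighbours of $b$ in $S$, and put

$$\xi(S)=\sum_{b\in B}\max\{\deg_S(b)-1,\,0\}.$$

This counts distances that the classes in $B$ impose between the classes in $S$. The next bound is a version of the count for bodies joined by bars [10].

**Proposition IV.2 (Local count).** *Every non-empty $S\subset A$ with $|S|\le s/(2D)$ satisfies $\xi(S)<D|S|$.*

*Proof.* Suppose otherwise. For each $b$ adjacent to $S$, designate one edge from $b$ to $S$ as its base. Choose $D|S|$ non-base edges incident to $S$, together with the corresponding bases. These are $n\le2D|S|\le s$ distinct nodes.

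Let $K$ be the field generated by the coefficients of $g_a^{-1}g_{a'}$ for $a,a'\in S$. Its transcendence degree is at most $D(|S|-1)$. Let $y=ab$ be a chosen non-base edge with base $x=a'b$. Both nodes lie in $P_b$, so

$$\|p_y-p_x\|=\|q_y-q_x\|=\|p_y-g_a^{-1}g_{a'}(p_x)\|.$$

Since $x\notin P_a$, the points $p_x$ and $g_a^{-1}g_{a'}(p_x)$ differ. Thus $p_y$ lies on their bisecting hyperplane, which is defined over $K(p_x)$. The coordinates of the $n$ nodes consequently have transcendence degree at most $D(|S|-1)+dn-D|S|<dn$. This contradicts $s$-genericity. ∎

It remains to bound the density of a graph that obeys this count. Janzer, Sudakov and Tomon [9] bounded the density of graphs without small dense subgraphs by counting the balanced trees of Bukh and Conlon [11]. In Section VI-B, we adapt their method to $\xi$ and obtain the following.

**Proposition IV.3 (Density bound).** *There is a constant $C_0$, depending only on $d$, with the following property. Let $G$ be a simple bipartite graph with sides $A,B$, density $\delta$ and at most $N$ edges. Let $\sigma\le N$, and suppose that $\xi(S)<D|S|$ for every non-empty $S\subset A$ with $|S|\le\sigma$. Then, for every integer $n\ge1$ with $C_0n^2\le\sigma$,*

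$$\delta^\gamma\le Cn^5N^{1+1/n}/\sigma .$$

*Proof of Theorem II.5.* Put $\sigma=s/(2D)$. If $\sigma<C_0$, the claim follows from $k\le N$ by taking $C$ large. Otherwise, let

$$n=\min\{\lfloor\sqrt{\sigma/C_0}\rfloor,\ \lceil\log N\rceil\}.$$

The three propositions give $k\le C(\log N)\,n^{5\alpha}N^{\alpha/n}(N/s)^\alpha$. Finally, $5\alpha<2$ and $N^{1/n}\le\mathrm eN^{C/\sqrt s}$. ∎

## V. Conclusion

We showed that a flow test can certify rigidity under a local non-degeneracy hypothesis, but only at a connectivity that grows polynomially with the network. For general position, the threshold is $\sqrt{dN}$. For $s$-generic networks with $s\ge\log^2N$, it is $(N/s)^\alpha$ up to $O(\log^3N)$. In particular, a fixed connectivity can guarantee rigidity of all $s$-generic configurations only if $s$ is at least a constant fraction of $N$. We have not determined the logarithmic factor or the exact exponent for each fixed $s$. Our radio-range examples require $d\ge3$, and we make no corresponding claim in the plane.

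## VI. Supplementary

### A. Proof of Proposition III.2

We use the language of bodies joined at pins, which is classical in rigidity theory [10], [12]. Let $V=\mathbb R^{d+1}$ and $\hat x=(x,1)$. Write $x\wedge y=xy^\top-yx^\top$, and give the skew-symmetric matrices on $V$ the inner product with $\langle X,x\wedge y\rangle=x^\top Xy$. We write $\operatorname{td}$ for transcendence degree over $\mathbb Q$, and set

$$D'=\binom{d-1}{2}=D-(2d-1).$$

Consider a loopless multigraph with $n$ vertices and $m$ oriented edges. Assign a subspace $W_e\subset V$ to each edge. A *motion* is a family of skew-symmetric matrices $X_u$ with $(X_a-X_b)W_e=0$ for each $e=ab$. A *flow* is a family $\phi_e\in W_e\wedge V$ whose signed sum at every vertex is zero. The orthogonal complement of $W\wedge V$ is $\{X:XW=0\}$, which has dimension $\binom{d+1-\dim W}{2}$. By linear duality,

$$\dim(\text{motions})=Dn-\sum_e\dim(W_e\wedge V)+\dim(\text{flows}). \tag{2}$$

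We apply this twice. First, given *pins* $q_e\in\mathbb R^d$, let $W_e$ be spanned by $\hat q_e$. Motions refer to this choice unless stated otherwise, and its flows are called *stresses*. If the motions have dimension $D+\mu$ and the stresses have dimension $\tau$, then

$$\mu=D(n-1)-dm+\tau. \tag{3}$$

Second, call a stress $\phi$ *full* if it is non-zero on every edge. Each $\phi_e$ then has a two-dimensional column space $L_e$ containing $\hat q_e$, which we call the *line* of $e$. Let $D+\mu_\phi$ be the dimension of the motions for $W_e=L_e$.

The first step compares $\mu_\phi$ with $\mu$. It is related to Connelly's principle that a generic stress constrains all equivalent frameworks [13], but it allows non-generic pins.

**Proposition VI.1 (From pins to lines).** *If there is a full stress, then there is one with $\mu_\phi\ge\mu-(dm-\operatorname{td}(q))$.*

*Proof.* Combine a basis of stresses defined over $\mathbb Q(q)$ with coefficients algebraically independent over that field. The resulting stress $\phi$ is full, and $\operatorname{td}(q,\phi)=\operatorname{td}(q)+\tau$. Each $q_e$ lies on an affine line defined over $\mathbb Q(\phi)$. Hence $\operatorname{td}(\phi)\ge\operatorname{td}(q)+\tau-m$.

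The derivations $\partial$ of $\mathbb Q(\phi)$ form a space of dimension $\operatorname{td}(\phi)$, and $\partial\mapsto\partial\phi$ is injective. Writing $\phi_e=x\wedge y$ over this field gives $\partial\phi_e=\partial x\wedge y+x\wedge\partial y\in L_e\wedge V$. Thus $\partial\phi$ is a flow for $W_e=L_e$. By (2),

$$\mu_\phi\ge D(n-1)-(2d-1)m+\operatorname{td}(q)+\tau-m,$$

and the claim follows from (3). ∎

Now suppose that $\phi$ is a full stress. For an edge cut $Z$, let $U_Z$ be the span of $\{\hat q_e:e\in Z\}$. If these vectors are linearly independent or span $V$, then

$$L_e\subset U_Z\qquad(e\in Z). \tag{4}$$

The spanning case is trivial. In the independent case, write $\phi_e=\hat q_e\wedge y_e$. Summing over one side of the cut gives $\sum_{e\in Z}\pm\hat q_e\wedge y_e=0$. Applying this matrix to any $z\perp U_Z$ shows that $y_e^\top z=0$ for all $e\in Z$, which proves (4).

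**Proposition VI.2 (Degree at least three).** *Suppose that the multigraph is connected, and that each vertex has degree at least three and at least two distinct neighbours. Suppose that any $d+1$ or fewer pins are affinely independent. Then every full stress satisfies $\mu_\phi\le D'm/2$.*

*Proof.* No three edges have the same line, since no three pins are collinear. At a vertex of degree three, the lines are pairwise distinct, because equality of two would force equality of all three.

Order the vertices so that each one after the first has an earlier neighbour. Call a vertex *good* if its edges to earlier vertices include two with distinct lines. Given the earlier matrices of a motion, $X_u$ has at most $D'$ degrees of freedom. If $u$ is good, it has at most $\binom{d-2}{2}=D'-(d-2)$. With $w$ good vertices,

$$\mu_\phi\le D'(n-1)-(d-2)w .$$

This settles $d=2$, where $D'=0$. For $d\ge3$, it suffices to find an order with

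$$w\ge\frac{d-1}{2}\Big(n-\frac m2\Big). \tag{5}$$

A vertex that is not good has at most two edges to earlier vertices, and at most one if its degree is three. It therefore has at least two edges to later vertices. So $n-w\le m/2$, which is (5) for $d=3$.

Let $d\ge4$. Call the vertices of degree three *small*, and let $t$ be their number. If a cut $Z$ contains exactly $j\in\{1,2\}$ of the edges at a small vertex $b$, then

$$|Z|\ge d-1+j. \tag{6}$$

Otherwise, $Z$ and the cut around $b$ together have at most $d+1$ edges. Their two spans then meet in dimension $j$. By (4), this intersection contains $j$ distinct two-dimensional subspaces, which is impossible.

By (6), every neighbour of a small vertex has degree at least $d$. In particular, small vertices are pairwise non-adjacent. The degrees of their neighbours sum to at least $3t$, so

$$n-\frac m2=\frac14\sum_u(4-\deg u)\le\frac14\Big(t-3t\Big(1-\frac4d\Big)\Big)=\frac{(6-d)t}{2d}.$$

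The right side of (5) is thus at most $3t/8$ for every $d\ge4$.

Call the components left after deleting the small vertices *blocks*. List one block first, in a connected order. Then repeatedly list a small vertex adjacent to a listed vertex, followed by all unlisted blocks adjacent to it. Each new block is listed in a connected order, starting from a neighbour of that small vertex.

If a small vertex is not good, exactly two of its edges enter the blocks listed immediately after it. By (6), the cuts around these blocks have at least $d+1\ge5$ edges in total. The cuts around all blocks are disjoint and contain $3t$ edges. Hence at most $3t/5$ small vertices are not good. This gives $w\ge2t/5\ge3t/8$. ∎

To handle degree two, suppose that $b$ has just the edges $e=ab$ and $e'=a'b$, with $q_e\ne q_{e'}$. A full stress is a non-zero multiple of $\hat q_e\wedge\hat q_{e'}$ on both edges. Let $X$ be a motion of the graph with $b$ deleted. Pair $X_u$ with the flow condition at each $u\ne b$, and sum. All edges other than $e,e'$ contribute zero, leaving

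$$\hat q_e^\top(X_a-X_{a'})\hat q_{e'}=0. \tag{7}$$

We call two distinct vertices *tied* if their matrices agree in every motion.

**Proposition VI.3 (Generic pins).** *A connected multigraph with generic pins and a full stress satisfies $\mu\le D'm/2$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial.

If two vertices are tied, identify them and discard loops. This preserves $\mu$ and the existence of a full stress, and does not increase $m$.

If all edges at a vertex $b$ go to one neighbour, there are at least two of them, since the stress is full. Deleting $b$ leaves a connected multigraph with a full stress. It lowers $m$ by at least two and $\mu$ by at most $D'$. Induction applies in both cases.

Suppose that neither reduction is available. If a vertex $b$ had degree two, its neighbours $a,a'$ would be distinct. The motions after deleting $b$ have a basis over the field generated by the other pins. The pins $q_e,q_{e'}$ are generic over this field, so (7) would make $a,a'$ tied. Thus all degrees are at least three. Propositions VI.1 and VI.2 now give $\mu\le\mu_\phi\le D'm/2$. ∎

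We return to the points defined by (1). For an edge set $E$, let $\tau(E)$ be the dimension of its stress space at the pins $q_e$. We claim that

$$\operatorname{td}(p_e:e\in E)=\operatorname{td}(q_e:e\in E)=d|E|-\tau(E). \tag{8}$$

Varying the parameters of $g_u$ gives $\dot g_u(x)=\Omega_ug_u(x)+\omega_u$, with an arbitrary skew-symmetric $\Omega_u$ and an arbitrary vector $\omega_u$. Differentiating (1), we get

$$(O_a-O_b)\dot p_e=-(\Omega_a-\Omega_b)q_e-(\omega_a-\omega_b).$$

Set

$$X_u=\begin{pmatrix}\Omega_u&\omega_u\\-\omega_u^\top&0\end{pmatrix}.$$

Then $\dot p_e=0$ if and only if $(X_a-X_b)\hat q_e=0$. The kernel of the Jacobian of $(p_e)_{e\in E}$ is therefore the space of motions. By (2), its rank is $d|E|-\tau(E)$, and at generic parameters this rank is the transcendence degree. The inverse isometries have parameters $(-S_u,-O_u^\top t_u)$, which are again algebraically independent. Passing to them exchanges $p_e$ and $q_e$. This proves (8).

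Suppose that Proposition III.2 fails. Replace $F$ by a minimal subset with $\tau(F)>0$, and let it have $n$ vertices and $m$ edges. Then $F$ is connected, has a full stress, and has minimum degree at least two. By (8), the pins of every proper subset are generic. The hypothesis $m<\rho(n-1)$ is equivalent to

$$D(n-1)-dm>D'm/2. \tag{9}$$

*Case 1: all degrees are at least three.* For an edge $ab$, the edges at $a$ or $b$ form a proper subset of $F$. If $m\le d+1$, their pins would be affinely independent, and (4) would put $L_{ab}$ in the span of $\hat q_{ab}$. So $m\ge d+2$, and any $d+1$ pins are affinely independent. By Proposition VI.1 and (8),

$$\mu_\phi\ge\mu-\tau(F)=D(n-1)-dm$$

for some full stress $\phi$. Together with (9), this contradicts Proposition VI.2.

*Case 2: some vertex $b$ has just two edges $e=ab$ and $e'=a'b$.* Here $a\ne a'$ lie on the same side of $H$. Also $q_e\ne q_{e'}$, since $\{e,e'\}$ is a proper subset of $F$. Let $K$ be generated by the parameters of all vertices other than $b$. Varying only $g_b$ in the Jacobian above shows that $(p_e,p_{e'})$, and hence $(q_e,q_{e'})$, has transcendence degree $D-D'=2d-1$ over $K$. The pair $(q_e,q_{e'})$ is a zero of

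$$f(x,y)=\|g_a^{-1}(x)-g_{a'}^{-1}(y)\|^2-\|x-y\|^2 .$$

The quadratic part of $f$ is $2x^\top(I-O_aO_{a'}^\top)y$. Since $O_aO_{a'}^\top$ is a rotation other than the identity, this quadratic form has rank at least four. Hence $f$ is irreducible, and it generates the ideal of polynomials over $K$ that vanish at $(q_e,q_{e'})$.

Let $X$ be a motion of $F-b$ with entries in $K$. By (7), the polynomial $\hat x^\top(X_a-X_{a'})\hat y$ is a scalar multiple of $f$. It vanishes identically on $x=y$, whereas $f$ does not. So $X_a=X_{a'}$. Such motions span all motions of $F-b$, and therefore $a,a'$ are tied in $F-b$.

Replace $q_e,q_{e'}$ by points generic over $K$. All pins of $F$ are now generic. Every motion of $F-b$ extends to $b$ with exactly $D'$ degrees of freedom. Since $F-b$ has no non-zero stress, the new pins give

$$\mu=D(n-2)-d(m-2)+D'=D(n-1)-dm+1 .$$

By (3), there is a non-zero stress. It is full, because proper subsets of $F$ have no non-zero stress at generic pins. Proposition VI.3 gives $\mu\le D'm/2$, contradicting (9). ∎

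### B. Proof of Proposition IV.3

Put $\delta_*=100Dn$. If $\delta<\delta_*$, the claim follows from $\gamma\le4$ and $\sigma\le N$. Otherwise, among the subgraphs of density at least $\delta_*$, choose one that minimizes $\nu\lambda^{-\beta}$, where $\nu$ is its number of vertices and $\lambda$ is its density. We work in this subgraph, which inherits the hypothesis on $\xi$. Comparison with $G$ gives $\nu\lambda^{-\beta}\le N\delta^{-\gamma}$, so it suffices to prove

$$\nu\lambda^{-\beta}\ge c\,\sigma n^{-5}N^{-1/n}. \tag{10}$$

Since $\xi(A)\ge(\lambda-1)\nu\ge D|A|$, we have $\nu>\sigma$. This gives (10) if $\lambda<6\delta_*$. We may therefore assume that $\lambda\ge6\delta_*$.

Any set $Y$ of at most $\nu/1000$ vertices meets at most half of the edges. Otherwise, add to $Y$ the $\lceil\nu/1000\rceil$ outside vertices with the most edges to $Y$. The resulting subgraph has at most $3\nu/1000$ vertices and at least $\lambda\nu/2000$ edges. Its density is at least $\lambda/6\ge\delta_*$. This contradicts minimality, because $3\cdot6^\beta<1000$.

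Take a path on $n$ vertices, called the *spine*, and attach leaves until each spine vertex has degree $D+1$. This tree has $m=Dn+1$ edges and $\ell=(D-1)n+2$ leaves. Any $j\ge1$ spine vertices meet at least $(D+1)j-(j-1)=Dj+1$ of its edges. Subdivide every edge once to obtain a tree $T$. All copies of $T$ below have their spine and leaves in $A$ and their subdividing vertices in $B$. Set

$$t=\lfloor\sigma/(1000m\ell)\rfloor .$$

For large $C_0$, we have $t\ge1$ and $t\ge c\sigma/n^2$. We count the forests consisting of $t$ vertex-disjoint copies of $T$ in two ways.

*Lower estimate.* Embed the copies successively. At most $t(2m+1)\le\nu/1000$ vertices are ever used, so at least $\lambda\nu/2$ edges avoid the used vertices. In the unused part, repeatedly delete vertices of degree less than $\lambda/4$. At least $\lambda\nu/4$ edges remain. Choose the first edge of $T$ among them, and add one vertex at a time. Each step has at least $\lambda/4-2m\ge\lambda/8$ choices. This gives at least $\nu(\lambda/8)^{2m}$ embeddings of the next copy. Since $T$ has at most $C^n$ automorphisms and $t!\le t^t$, the number of forests is at least

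$$\Big(\frac{\nu(\lambda/8)^{2m}}{tC^n}\Big)^t. \tag{11}$$

*Upper estimate.* Fix the set $R$ of the $\ell t$ leaves, and start with $S=R$. As long as some copy of $T$ has all its leaves in $R$ and a spine vertex outside $S$, add its spine to $S$.

Suppose that a step adds $j$ vertices. At least $Dj+1$ subdividing vertices of the copy gain a neighbour in $S$, and each then has at least two. Thus $\xi(S)-D|S|$ increases by at least one. Initially this quantity is at least $-D|R|$. After $D|R|$ steps it would be non-negative, while

$$|S|\le(1+Dn)|R|=m\ell t\le\sigma .$$

This contradicts the hypothesis. The process therefore stops earlier, at a set $S$ with $|S|\le m\ell t$.

Every edge of a forest with leaf set $R$ joins $S$ to a vertex having at least two neighbours in $S$. There are at most $2\xi(S)<2Dm\ell t$ such edges, and the forest uses $2mt$ of them. Since $\ell\ge4$, the number of forests is at most

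$$\binom{\nu}{\ell t}\binom{2Dm\ell t}{2mt}\le\Big(\frac\nu t\Big)^{\ell t}(\mathrm eD\ell)^{2mt}. \tag{12}$$

Comparing (11) and (12) gives $(\nu/t)^{\ell-1}\ge(\lambda/(Cn))^{2m}$. Moreover,

$$\beta-\frac1n\le\frac{2m}{\ell-1}=\frac{2(Dn+1)}{(D-1)n+1}\le\beta\le3 .$$

Hence $\nu\ge c\,t\,n^{-3}\lambda^{\beta-1/n}$. Using $t\ge c\sigma/n^2$ and $\lambda\le N$, we obtain (10). ∎
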